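\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[left=2.2cm,right=2.2cm,bottom=2.5cm,top=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The method of lines for optimal goodwill models]{The method of lines for optimal goodwill models: convergence and an order barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the method of lines computes the correct optimal profit in a Lotka--Sharpe--McKendrick model of goodwill. The revenue is a nondecreasing $C^2$ function of goodwill. The scheme is a fixed finite difference formula on a uniform mesh, stable and convergent for the state equation and its adjoint. We call it reliable for a given revenue if the discrete optimal values converge to the true one for all data, including time- and segment-dependent revenue weights and convex costs. We prove that a monotone scheme is reliable if and only if the revenue is concave or convex, and that a scheme of order at least two is reliable if and only if the revenue is concave. No scheme of this class is reliable for an S-shaped revenue. For power revenues with exponent at most one, continuous data, positive initial goodwill and a nonzero recommendation rate, we also prove the convergence of the discretized optimality system of Bogusz and G\'orajski, which they left open.
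\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the numerical solution of the advertising problem of Bogusz and G\'orajski \cite{BG}. The goodwill $G(t,a)$ at time $t$, among consumers with usage experience $a$, obeys
\begin{align}\label{state}
\left\{\begin{array}{ll}
\partial_tG+\partial_aG+\delta(a)G=v(t,a) & (t,a)\in\Omega=[0,T]\times[0,1],\smallskip\\
G(t,0)=\int_0^1\big(R(a)G(t,a)+v(t,a)\big)\,da+v_0(t) & t\in[0,T],\smallskip\\
G(0,a)=G^0(a) & a\in[0,1].
\end{array}\right.
\end{align}
The coefficients $\delta$ and $R$ are the rates of depreciation and of recommendation. The controls $v=u^\rho$ and $v_0=u_0^\rho$ are the responses to the advertising efforts $u$ and $u_0$. The firm maximizes
\begin{align}\label{J}
J(v,v_0)=\int_\Omega\big(K(t,a)\Pi(G)-C(t,a,v)\big)\,da\,dt-\int_0^TC_0(t,v_0)\,dt .
\end{align}
Up to a fixed cost, the model analysed in \cite{BG} has
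\begin{align}\label{orig}
K(t,a)=K_0e^{-rt},\qquad C(t,a,v)=C_0(t,v)=\tfrac{\beta}{2}e^{-rt}v^{2/\rho},\qquad K_0,r,\beta>0,\quad\rho\in(0,1],
\end{align}
and $\Pi(x)=x^\gamma$ with $\gamma\in(0,1]$.

The advertising strategies reported in \cite{BG} are computed by the method of lines, which replaces $\partial_a$ by a difference quotient. Whether the results converge as the mesh is refined is posed there as an open problem. We show that they do, for continuous data with $G^0>0$ and $R\not\equiv0$ (Theorem \ref{thm:system}).

Behind this lies a wider question: for which revenues can such a computation be trusted? Consider a scheme that is stable and convergent for the state equation and its adjoint (Definition \ref{d:scheme}). We call it \emph{reliable} for $\Pi$ if the discrete optimal values converge to the true one whatever the other data. These data include weights $K$ and convex costs that depend on $(t,a)$. For nondecreasing $\Pi\in C^2([0,\infty))$, our main result (Theorem \ref{thm:main}) gives the following answer.

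\begin{center}
\medskip
\begin{tabular}{|l|c|c|}\hline
Revenue $\Pi$ & Monotone schemes (e.g.\ upwind) & Schemes of order $\geq2$\\ \hline
concave & reliable & reliable\\ \hline
convex, not affine & reliable & not reliable\\ \hline
neither convex nor concave & not reliable & not reliable\\ \hline
\end{tabular}
\medskip
\end{center}

Thus increasing returns at a single level of goodwill rule out every scheme of order higher than one. Increasing returns at one level and decreasing returns at another rule out the first-order schemes too. In each negative case there are data for which the computed profit exceeds the true optimum by a fixed amount on all fine meshes. The only case left undecided is that of a convex revenue and a first-order scheme that is not monotone.

The reason is that the optimizer can use the truncation error as an extra control. For a scheme of order $m-1$ and mesh size $h$, this error has size one on oscillations of wavelength $h^{1-1/m}$ across cohorts of consumers. A first-order scheme mixes cohorts free of charge. A scheme of higher order lets a cohort exceed the largest goodwill that it can really reach. For a convex revenue and a monotone scheme the problem is in general not concave. There we show that every discrete strategy can be imitated in the true model, with asymptotically no loss.

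Section \ref{s:lit} discusses earlier work, and Section \ref{s:model} defines the data and the schemes. Section \ref{s:conv} states the main theorem and proves its positive half. The negative half is proved in Section \ref{s:div}. Section \ref{s:system} treats the optimality system of \cite{BG}. Section \ref{s:examples} shows that both kinds of failure occur with the original weight and costs \eqref{orig}.

\section{Literature review}\label{s:lit}
Goodwill models go back to Nerlove and Arrow \cite{NA}. Versions governed by a transport equation appear in \cite{BaG,BG,GM}, and a maximum principle for such systems is proved in \cite{FTV}. These goodwill models have concave objectives. S-shaped responses are, however, a standard theme in the theory of advertising; see \cite{Fe}.

For linear systems with concave objectives, convergence of discretized control problems is classical. Banks and Burns \cite{BB} proved it for an upwind approximation of delay equations. The first row of our table follows from a weak compactness argument of this familiar kind, and we claim no novelty for it. Error estimates for nonlinear heterogeneous control systems are given by Veliov \cite{Ve}. Colombo, Gwiazda and Rosi\'nska \cite{CGR} justify the use of the Escalator Boxcar Train in optimization. That method moves with the cohorts, so it lies outside the class studied here.

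It is known that a convergent scheme may give wrong controls. The reported causes include inconsistency of the discrete adjoint \cite{Ha}, spurious waves in exact controllability \cite{Zu}, and shocks \cite{SSUM}. In our examples the equation is linear, the adjoint scheme converges, and there are no terminal constraints.

The closest phenomenon that we know of is due to Mazari and Ruiz-Balet \cite{MR}. For a stationary logistic equation they show, by rescaling periodic controls, that the benefit of diffusion to the optimizer survives as the diffusivity tends to zero. Our first-order counterexamples use this idea with numerical diffusion. The order barrier is related to Godunov's theorem \cite{Go} that linear monotonicity-preserving schemes have order one. In the state equation the resulting overshoots do not prevent convergence in $L^2$. We show that they do prevent convergence of optimal values. We are not aware of an earlier necessary and sufficient condition on the revenue.

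Three tools are borrowed: the modified equation of a scheme \cite{WH}, the interpretation of the upwind scheme as a Markov chain \cite{DL}, and Thompson's metric \cite{Th}.

\section{The goodwill model and its discretization}\label{s:model}
A \emph{revenue} is a nondecreasing function $\Pi\in C^2([0,\infty))$. Since some schemes produce negative states, we extend $\Pi$ to $(-\infty,0)$ by its tangent line at $0$. A \emph{data set} consists of
\begin{itemize}
\item numbers $T,M>0$;
\item continuous functions $R\geq0$, $\delta\geq0$, $G^0>0$ on $[0,1]$, and $K\geq0$ on $\Omega$;
\item continuous costs $C(t,a,v)$ and $C_0(t,v)$, convex and nondecreasing in $v\in[0,M]$.
\end{itemize}
Admissible controls are measurable and take values in $[0,M]$. Equation \eqref{state} is solved along the characteristics, and its solutions are nonnegative and uniformly bounded. We write $V=\sup J$.

Let $h=1/N$ and $a_i=ih$. We identify $x\in\R^N$ with the step function equal to $x_i$ on $(a_{i-1},a_i]$, and write $\|x\|$ for its $L^2(0,1)$ norm. The method of lines replaces the transport problem
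\begin{align}\label{tr}
\partial_tx+\partial_ax=F,\qquad x(t,0)=b(t),\qquad x(0,\cdot)=x^0
\end{align}
by
\begin{align}\label{trN}
x'+NA_Nx=F+Nb(t)e_N,\qquad x(0)=x^0,
\end{align}
where $A_N$ is a real $N\times N$ matrix and $e_N\in\R^N$.

\begin{definition}\label{d:scheme}
A scheme is a sequence $(A_N,e_N)$ with the following properties, for every $T>0$.
\begin{enumerate}
\item[(S0)] Outside two diagonal corner blocks of fixed size, $(A_N)_{i,i+j}=\alpha_j$. The numbers $\alpha_j$ do not depend on $N$, finitely many of them are nonzero, $\sum\alpha_j=0$ and $\sum j\alpha_j=1$.
\item[(S1)] $\|x(t)\|^2\leq L\big(\|x^0\|^2+\int_0^t(\|F\|^2+b^2)\,ds\big)$ for $t\leq T$, with $L$ independent of $N$.
\item[(S2)] If $(x^0,F,b)$ converge in $L^2$ as $N\to\infty$, then the solutions of \eqref{trN} converge in $L^2(\Omega)$ to the corresponding solution of \eqref{tr}.
\item[(S3)] The same holds with weak convergence of both data and solutions.
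\end{enumerate}
Let $m$ be the least integer $m\geq2$ with $\mu:=\sum j^m\alpha_j/m!\neq0$. The order of the scheme is $m-1$.

The scheme is monotone if $A_N$ has nonpositive off-diagonal entries and nonnegative column sums, $e_N$ is a probability vector, and $A_N\mathbf 1=e_N$.
\end{definition}

The integer $m$ exists, because the periodic function $\sum\alpha_je^{\mathrm{i}j\theta}$ cannot equal $\mathrm{i}\theta$. A monotone scheme has $\sum j^2\alpha_j<0$, so its order is one. Condition (S3) expresses the strong convergence of the adjoint solution operators.

\begin{remark}\label{r:ex}
The upwind formula $N(x_i-x_{i-1})$ with $x_0=b$, used in \cite{BG}, is a monotone scheme. The formula $\frac N2(3x_i-4x_{i-1}+x_{i-2})$ with $x_0=x_{-1}=b$ is a scheme of order two.
\end{remark}
\begin{proof}
The product of either formula with $hx_i$ is at least $E_i-E_{i-1}$, where $E_i=x_i^2/2$ in the first case and $E_i=(x_i^2+(2x_i-x_{i-1})^2)/4$ in the second. Since $E_0=b^2/2$, summation gives (S1). For smooth compactly supported data, the truncation error is $O(1)$ in the first cell and $O(h)$ elsewhere. Hence (S1) and density give (S2). For (S3), test \eqref{trN} with a smooth function vanishing near $a=1$ and $t=T$, and sum by parts. The entries of $e_N$ sum to one, so every weak limit is the weak solution of \eqref{tr}.
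\end{proof}

Write $R_i=R(a_i)$ and $\delta_i=\delta(a_i)$. Fix quadrature weights $\omega_i\geq0$, bounded uniformly in $N$ and equal to $1$ for all but a bounded number of indices. For measurable $v_0,v_1,\dots,v_N\colon[0,T]\to[0,M]$, the discrete state solves
\begin{align}\label{stateN}
\left\{\begin{array}{ll}
G_i'+N(A_NG)_i+\delta_iG_i=v_i+Nb\,(e_N)_i,\qquad G_i(0)=G^0(a_i), & i=1,\dots,N,\smallskip\\
b=h\sum_{i=1}^N\omega_i(R_iG_i+v_i)+v_0. &
\end{array}\right.
\end{align}
We let $V_N$ be the supremum of
\[
J_N=\int_0^T\Big(h\sum_{i=1}^N\big(K(t,a_i)\Pi(G_i)-C(t,a_i,v_i)\big)-C_0(t,v_0)\Big)dt .
\]

\begin{definition}
A scheme is reliable for $\Pi$ if $V_N\to V$ for every data set.
\end{definition}

\begin{lemma}\label{l:basic}
Fix a scheme and a data set.
\begin{enumerate}
\item If a function satisfies \eqref{stateN} with errors of $L^2$ norm at most $\varepsilon$ in the initial value, the source and $b$, then it is within $L\varepsilon$ of the solution in $L^2(\Omega)$, with $L$ independent of $N$. The same is true of \eqref{state}.
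\item If the discrete controls converge strongly (weakly) in $L^2$, then the discrete states converge strongly (weakly) to the corresponding solution of \eqref{state}.
\item For a monotone scheme, $G_i$ and $b$ are nonnegative and bounded, uniformly in $N$ and in the controls.
\end{enumerate}
\end{lemma}
\begin{proof}
Write \eqref{stateN} as $G=g_N+\mathcal K_NG$, where $\mathcal K_NG$ solves \eqref{trN} with data $(0,-\delta G,h\sum\omega_iR_iG_i)$. By (S1), $\|\mathcal K_NG(t)\|^2\leq L'\int_0^t\|G\|^2ds$. Hence $\sum_n\mathcal K_N^n$ converges in operator norm, uniformly in $N$. The same argument applies to \eqref{state}. This proves (1), and (2) follows by applying (S2) or (S3) to each term of the series.

The same estimates bound $\sup_t\|G(t)\|$, and hence $b$. For a monotone scheme the system is cooperative and $A_N\mathbf1=e_N$. Comparison therefore gives $0\leq G_i\leq\max\{\sup G^0,\sup b\}+TM$.
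\end{proof}

\section{Convergence of the optimal values}\label{s:conv}

\begin{theorem}\label{thm:main}
Let $\Pi\in C^2([0,\infty))$ be nondecreasing, and consider schemes in the sense of Definition \ref{d:scheme}.
\begin{enumerate}
\item A monotone scheme is reliable for $\Pi$ if and only if $\Pi$ is concave or convex.
\item A scheme of order at least two is reliable for $\Pi$ if and only if $\Pi$ is concave.
\item If $\Pi$ is neither concave nor convex, then no scheme is reliable for $\Pi$.
\end{enumerate}
In each negative case there is a data set with $\liminf V_N>V$.
\end{theorem}

This section proves the two ``if'' statements. A concave revenue is Lipschitz on $\R$, and a monotone scheme has bounded states. So in both cases, taking cell averages of an admissible control and using Lemma \ref{l:basic}(2), we get $\liminf V_N\geq V$. It remains to prove $\limsup V_N\leq V$.

\subsection{Concave revenues}
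Take discrete controls along which $J_N$ tends to $\limsup V_N$. A subsequence converges weakly to an admissible pair $(v,v_0)$, and by Lemma \ref{l:basic}(2) the states converge weakly. Replacing $a_i$ by $a$ in $K$ and $C$ changes $J_N$ by $o(1)$. The right-hand side of \eqref{J} is concave and $L^2$-continuous in $(G,v,v_0)$, hence weakly upper semicontinuous. Thus $\limsup V_N\leq J(v,v_0)\leq V$. \qed

\subsection{Convex revenues and monotone schemes}
Fix $N$ and a discrete control, with state $G$ and boundary value $b$. We construct an admissible $\tilde v$ with $J(\tilde v,v_0)\geq J_N-o(1)$. Here and below, $o(1)$ is uniform in the discrete control.

\emph{Step 1. Particles.} To each label $s\in(-1,T)$ we attach a particle with a site $\sigma^s(t)\in\{1,\dots,N\}$ and a load $x^s(t)$.
\begin{itemize}
\item If $s<0$, it starts at time $0$ at the site $i$ with $-s\in(a_{i-1},a_i]$, with load $G^0(a_i)$.
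\item If $s\geq0$, it starts at time $s$ at a site drawn from $e_N$, with load $b(s)$.
\item From site $j$ it jumps to $i\neq j$ at rate $-N(A_N)_{ij}$, and it dies at rate $N\sum_i(A_N)_{ij}$.
\item At site $i$ it receives $v^s(t)=v_i(t)$, and $(x^s)'=-\delta_ix^s+v^s$.
\end{itemize}
After its death we put $v^s=0$ and $(x^s)'=-\delta(t-s)x^s$, as long as $t-s\leq1$. The loads are nonnegative and uniformly bounded by Lemma \ref{l:basic}(3). The law of the sites does not depend on the control.

For a bounded quantity $Z^s(t)$ put
\[
\langle Z\rangle_i(t)=N\int_{-1}^t\E\big[Z^s(t);\ \sigma^s(t)=i\big]\,ds .
\]
Suppose that $Z^s$ is Lipschitz in $t$, depends only on the past of the particle, and has a nonrandom starting value. Then the forward Kolmogorov equation gives
\begin{align}\label{kolm}
\langle Z\rangle'+NA_N\langle Z\rangle=\langle Z'\rangle+NZ^t(t)\,e_N .
\end{align}
Taking $Z=1$ and using $A_N\mathbf1=e_N$, we find $\langle1\rangle_i=1$. So $\langle\cdot\rangle_i$ is the mean with respect to a probability measure. Taking $Z=x$, we find $\langle x\rangle_i=G_i$. Jensen's inequality yields
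\begin{align}\label{jensen}
\langle\Pi(x)\rangle_i\geq\Pi(G_i).
\end{align}

\emph{Step 2. The particles follow the characteristics.} Apply \eqref{kolm} to $Z=s$ and $Z=s^2$. By (S2), $\langle s\rangle\to t-a$ and $\langle s^2\rangle\to(t-a)^2$ in $L^2(\Omega)$. Therefore
\begin{align}\label{conc}
\int_0^Th\sum_i\big\langle(t-s-a_i)^2\big\rangle_i\,dt\to0 .
\end{align}
Consider the measure $dt\,ds\,d\mathbb P$. Let $\mathcal A$ be the set where particle $s$ is alive at time $t$, and let $\mathcal B=\{t-1<s<t\}$. Both sets have measure $T$, the first because $\langle1\rangle_i=1$. By \eqref{conc}, $a_{\sigma^s(t)}-(t-s)$ tends to zero in measure on $\mathcal A$. As $a_i\leq1$, the measure of $\mathcal A\setminus\mathcal B$ tends to zero, and then so does that of $\mathcal B\setminus\mathcal A$. Consequently, for every continuous $f$,
\begin{align}\label{transfer}
\int_{t-1}^t\E f(t,t-s,x^s,v^s)\,ds=h\sum_i\big\langle f(t,a_i,x,v_i)\big\rangle_i+o(1)\qquad\text{in }L^2(0,T).
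\end{align}
Moreover, $\varepsilon^s:=(x^s)'+\delta(t-s)x^s-v^s$ is $o(1)$ in $L^2(\mathcal B)$.

\emph{Step 3. One path for each cohort.} Realize all particles on the probability space $\R/\mathbb Z$, jointly measurably in $(t,s,\zeta)$, where $\zeta$ is the sample point. For bounded measurable $H$,
\begin{align}\label{shift}
\int H(s,ns+\vartheta)\,ds\longrightarrow\iint H(s,\zeta)\,ds\,d\zeta\qquad\text{in }L^2(d\vartheta)\text{ as }n\to\infty .
\end{align}
Indeed, this is clear for continuous $H$, and the left-hand side is bounded as an operator on $L^2$, uniformly in $n$.

Define $\tilde v(t,a)$, $\tilde x(t,a)$ and $\tilde\varepsilon(t,a)$ as the values of $v^s(t)$, $x^s(t)$ and $\varepsilon^s(t)$ at $s=t-a$, $\zeta=ns+\vartheta$. Then $\tilde v$ is admissible, and
\[
(\partial_t+\partial_a+\delta)\tilde x=\tilde v+\tilde\varepsilon,\qquad\tilde x(t,0)=b(t),\qquad\tilde x(0,\cdot)=G^0+o(1).
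\]
With $N$ fixed, apply \eqref{shift} for each $t$ and use dominated convergence in $t$. Together with Step 2, this lets us choose $n$ and $\vartheta$ so that $\tilde\varepsilon=o(1)$ in $L^2(\Omega)$ and
\begin{align}
\int_0^1(R\tilde x+\tilde v)\,da&=h\sum_i(R_iG_i+v_i)+o(1)=b-v_0+o(1)\qquad\text{in }L^2(0,T),\label{c1}\\
\int_\Omega\big(K\Pi(\tilde x)-C(t,a,\tilde v)\big)\,da\,dt&=\int_0^Th\sum_i\big(K(t,a_i)\langle\Pi(x)\rangle_i-C(t,a_i,v_i)\big)\,dt+o(1).\label{c2}
\end{align}
By \eqref{c1}, $\tilde x$ satisfies \eqref{state} for the controls $(\tilde v,v_0)$ up to errors $o(1)$. By Lemma \ref{l:basic}(1), it is within $o(1)$ of the true state in $L^2(\Omega)$. Both are uniformly bounded. Hence \eqref{c2} and \eqref{jensen} give $V\geq J(\tilde v,v_0)\geq J_N-o(1)$. \qed

\section{Failure of convergence}\label{s:div}

\subsection{Oscillating controls}
Let $z\in\R/2\pi\mathbb Z$ be an auxiliary variable, and let $\av$ denote the mean over $z$. With $m$ and $\mu$ as in Definition \ref{d:scheme}, put
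\[
\D=\sgn(\mu)\,\partial_z^m .
\]
A \emph{profile} is a real trigonometric polynomial $Y(t,a,z)$ in $z$ with $\av Y=0$. We require each coefficient to be the product of a Lipschitz function of $t$ and a smooth function of $(t,a)$.

\begin{lemma}\label{l:osc}
Let $(\bar v,\bar v_0)$ be admissible, with $\bar v$ continuous in $a$, and let $\bar G$ be its state. Let $\kappa>0$, let $Y$ be a profile vanishing at $t=0$, and put $W=(\partial_t+\partial_a+\delta+\kappa\D)Y$. Suppose that $\bar v+W$ and $\bar v_0+Y(t,0,z)$ take values in $[0,M]$. Suppose also that $Y$ vanishes near $a=0$ and $a=1$, or that the scheme is upwind. Then
\[
\liminf V_N\geq\av\Big[\int_\Omega\big(K\Pi(\bar G+Y)-C(t,a,\bar v+W)\big)\,da\,dt-\int_0^TC_0\big(t,\bar v_0+Y(t,0,z)\big)\,dt\Big].
\]
\end{lemma}
\begin{proof}
Define $\ell$ by $\kappa\ell^m=|\mu|h^{m-1}$, so that $h\ll\ell\ll1$, and put $z_i=(a_i-t)/\ell$. For a fixed integer $n$ and $\theta=nh/\ell$,
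\[
N\sum_j\alpha_je^{\mathrm{i}j\theta}=\frac{\mathrm{i}n}{\ell}+\kappa\sgn(\mu)(\mathrm{i}n)^m+o(1),\qquad\sum_jj\alpha_je^{\mathrm{i}j\theta}=1+o(1).
\]
Let $y_i(t)=Y(t,a_i,z_i)$, and expand the coefficients of $Y$ to first order in $a$. The term $\mathrm{i}n/\ell$ cancels against the time derivative of the phase. We obtain, uniformly,
\begin{align}\label{wkb}
y_i'+N\sum_j\alpha_jy_{i+j}=\big((\partial_t+\partial_a+\kappa\D)Y\big)(t,a_i,z_i)+o(1).
\end{align}

Use the controls $v_i=\bar v(t,a_i)+W(t,a_i,z_i)$ and $v_0=\bar v_0+y_0$. If $Y$ vanishes near both ends, the corner blocks do not act on $y$. For the upwind scheme, \eqref{wkb} is the scheme itself with boundary value $y_0$. Since $\av Y=\av W=0$, the sum $h\sum\omega_i(R_iy_i+W(t,a_i,z_i))$ tends to zero boundedly for almost every $t$. By linearity and Lemma \ref{l:basic}(1),(2), the discrete state is $\bar G+y+o(1)$ in $L^2(\Omega)$.

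Choose $B\geq\sup(\bar G+Y)$ with $B>0$. Replacing $\Pi$ by the Lipschitz function $\Pi(\min\{\cdot,B\})$ does not increase $J_N$. After this replacement, $J_N$ converges to the stated mean, by averaging over the fast variable.
\end{proof}

\begin{remark}\label{r:sign}
For a scheme of order one, $\D=-\partial_z^2$.
\end{remark}
\begin{proof}
Otherwise take $T=\frac12$ and $Y=\chi(a-t)e^{\kappa t}\cos z$, with $0\neq\chi\in C_c^\infty(0,\frac12)$. The right-hand side of \eqref{wkb} is then $o(1)$. So (S1) gives $e^{2\kappa T}\leq L$ for every $\kappa$, which is absurd.
\end{proof}

We next reduce the construction of counterexamples to a single cohort. Let $T=\frac12$, and fix constants $\delta\geq0$ and $x^0>0$. Let $k(t)\geq0$ and $0\leq v_-(t)\leq v_+(t)$. Let $c(t,v)$ be convex, nondecreasing and uniformly Lipschitz in $v\in[v_-(t),v_+(t)]$. All these functions are assumed bounded and piecewise continuous in $t$. For controls with values between $v_-$ and $v_+$ define
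\begin{align*}
j(v)&=\int_0^T\big(k\Pi(x)-c(t,v)\big)\,dt,&&x'+\delta x=v(t),&&x(0)=x^0,\\
j_\kappa(v)&=\av\int_0^T\big(k\Pi(X)-c(t,v)\big)\,dt,&&\partial_tX+\kappa\D X+\delta X=v(t,z),&&X(0,z)=x^0.
\end{align*}
In $j_\kappa$, the control is a trigonometric polynomial in $z$ with piecewise continuous coefficients. Thus $X$ is found from finitely many ordinary differential equations.

\begin{lemma}\label{l:reduce}
If $j_\kappa(v)>\sup j$ for some $\kappa>0$ and some such $v$, then there is a data set with $\liminf V_N>V$.
\end{lemma}
\begin{proof}
Take $M>\sup v_+$. Extend $c(t,\cdot)$ to $[0,M]$ by a constant to the left of $v_-$, and with a large slope $\Lambda$ to the right of $v_+$. Lowering a control to $\min\{v,v_+\}$ saves $\Lambda\int(v-v_+)_+\,dt$, and it loses at most a fixed multiple of this integral in revenue. Raising a control to $\max\{v,v_-\}$ is free and does not decrease the revenue. So for large $\Lambda$ the extension leaves $\sup j$ unchanged. Mollifying $k$ and $c$ in $t$ changes $j$ and $j_\kappa(v)$ uniformly little. We may therefore assume that they are continuous.

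Choose $0\leq\chi\in C_c^\infty(0,\frac12)$ with integral one. Put $K=k(t)\chi(a-t)$, $C=c(t,v)\chi(a-t)$, $C_0=0$ and $G^0=x^0$, with any $R$. Only cohorts present at time $0$ contribute to $J$, and they evolve independently. Hence $V=\sup j$.

Choose $\chi_1\in C_c^\infty(0,\frac12)$ with values in $[0,1]$, equal to one on the support of $\chi$. Apply Lemma \ref{l:osc} with
\begin{align}\label{cut}
\bar v=\av v,\qquad\bar v_0=0,\qquad Y=\chi_1(a-t)(X-\av X).
\end{align}
Then $\bar v+W=(1-\chi_1)\av v+\chi_1v\in[0,M]$. Where $\chi_1=1$ we have $\bar G+Y=X$. Thus $\liminf V_N\geq j_\kappa(v)$.
\end{proof}

\subsection{Schemes of order one}\label{ss:one}
Let $\Pi$ be neither convex nor concave, and choose $x_\pm>0$ with $\Pi''(x_+)>0>\Pi''(x_-)$. We spread the cohorts apart near $x_+$ and let the scheme mix them before they reach $x_-$.

Take a smooth $\bar x>0$ with $\bar x=x_+$ on $[0,\frac14]$ and $\bar x(\frac12)=x_-$. Put $x^0=x_+$, and choose $\delta$ so large that $\bar v=\bar x'+\delta\bar x>0$. Let $k=0$ on $[0,\frac14)$, let $k$ be positive and continuous on $[\frac14,\frac12]$, and set
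\[
\Psi(y)=\int_{1/4}^{1/2}k\,\Pi\big(\bar x+ye^{-\delta(t-1/4)}\big)\,dt,\qquad
Q(\kappa)=\int_{1/4}^{1/2}k\,\Pi''(\bar x)\,e^{-2(\delta+\kappa)(t-1/4)}\,dt .
\]
By making $k$ large near $t=\frac12$ we arrange that $\Psi''(0)=Q(0)<0$. Since $\Pi''(x_+)>0$, we can then fix $\kappa$ so large that $Q(\kappa)>0$.

On $[0,\frac14)$ let $v_\pm=\bar v\pm\varepsilon$ and $c(t,v)=\Psi'(0)e^{-\delta(1/4-t)}(v-\bar v)$. This cost is nondecreasing because $\Psi'(0)\geq0$. On $[\frac14,\frac12]$ let $v_\pm=\bar v$ and $c=0$. Then $j=\Psi(y)-\Psi'(0)y$, where $y=x(\frac14)-x_+$ and $|y|\leq\varepsilon$. For small $\varepsilon$ this gives $\sup j=\Psi(0)$.

Now take $v=\bar v+\eta\cos z$ on $[0,\frac14)$, with $0<\eta\leq\varepsilon$. Its mean cost is zero. By Remark \ref{r:sign}, for $t\geq\frac14$ we have $X=\bar x+ye^{-(\delta+\kappa)(t-1/4)}\cos z$, where $y$ is a fixed positive multiple of $\eta$. Hence
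\[
j_\kappa(v)=\Psi(0)+\tfrac14Q(\kappa)y^2+o(y^2)>\sup j
\]
for small $\eta$, and Lemma \ref{l:reduce} applies. \qed

\subsection{Schemes of higher order}\label{ss:high}
We need the following failure of positivity.

\begin{lemma}\label{l:under}
Let $m\geq3$. There are $\kappa>0$ and a trigonometric polynomial $P(z)$ with values in $[0,1]$ such that the solution of $\partial_tZ+\kappa\D Z=P$, $Z(0,\cdot)=0$, satisfies $Z(\frac12,0)<0$.
\end{lemma}
\begin{proof}
Let $P=\frac16(1-\cos z)q(z)$, where $q=2\pm\cos nz$ for even $m$ and $q=2\pm\sin nz$ for odd $m$. Then $P(0)=0$ and
\[
6P^{(m)}(0)=\binom m2q^{(m-2)}(0)+O(n^{m-3}),\qquad|q^{(m-2)}(0)|=n^{m-2}.
\]
So $\D P(0)>0$ for large $n$ and a suitable sign. As $\kappa\to0$, we have $Z(\frac12,0)=-\frac\kappa8\D P(0)+O(\kappa^2)$.
\end{proof}

Suppose that the order is at least two and that $\Pi$ is not concave. We offer a last-minute campaign that pays only for cohorts above the highest reachable level of goodwill.

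Choose $0<\eta<x_*$ with $\Pi''>0$ on $[x_*-\eta,x_*+\eta]$. The function $g(w)=\Pi(x_*+w)-\Pi(x_*)$ is convex and nondecreasing on $[0,\eta]$. For small $\varepsilon\in(0,\eta)$ and $\tau>0$, take $\delta=0$, $x^0=x_*-\varepsilon(T-2\tau)$, $v_-=0$ and
\[
\begin{array}{l|ccc}
 & v_+ & c(t,v) & k\\ \hline
0\leq t<T-2\tau & \varepsilon & \Pi'(x_*)(v-\varepsilon) & 0\\
T-2\tau\leq t<T-\tau & \eta/\tau & g(\tau v)/\tau & 0\\
T-\tau\leq t\leq T & 0 & 0 & 1/\tau
\end{array}
\]

Consider any control for $j$. The first phase ends at $x_*-y$ with $0\leq y\leq\varepsilon$, and it costs $-\Pi'(x_*)y$. The second phase adds some $w\in[0,\eta]$, and by Jensen's inequality it costs at least $g(w)$. Therefore
\begin{align}\label{up}
j&\leq\Pi(x_*+w-y)-g(w)+\Pi'(x_*)y\\
&\leq\Pi(x_*)-y\big(\Pi'(x_*+w)-\Pi'(x_*)\big)+Ly^2\leq\Pi(x_*)+L\varepsilon^2,\notag
\end{align}
with $L$ independent of $\varepsilon$ and $\tau$.

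Let $\kappa$, $P$ and $Z$ be as in Lemma \ref{l:under}, and write $Z_T=Z(T,\cdot)$. Let $w(z)$ be a Fej\'er mean of $\eta\mathbf1_{\{Z_T<0\}}$. It takes values in $[0,\eta]$, and if its degree is large enough then
\[
\Gamma:=-\av\big[Z_T\big(\Pi'(x_*+w)-\Pi'(x_*)\big)\big]>0 .
\]
Use $v=\varepsilon(1-P)$ in the first phase and $v=w/\tau$ in the second. Since $\av Z_T=T\av P$,
\[
\lim_{\tau\to0}j_\kappa(v)=\av\big[\Pi(x_*+w-\varepsilon Z_T)-g(w)+\varepsilon\Pi'(x_*)Z_T\big]=\Pi(x_*)+\Gamma\varepsilon+O(\varepsilon^2).
\]
Choose first $\varepsilon$ and then $\tau$ small. By \eqref{up}, $j_\kappa(v)>\sup j$, and Lemma \ref{l:reduce} applies. Together with Sections \ref{s:conv} and \ref{ss:one}, this proves Theorem \ref{thm:main}. \qed

\section{Convergence of the discretized optimality system}\label{s:system}
We return to the model \eqref{orig} with $\Pi(x)=x^\gamma$ and with efforts bounded by $I\in(0,\infty]$. Put
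\[
\psi(t,s)=\min\Big\{I,\ \big(\rho e^{rt}s_+/\beta\big)^{1/(2-\rho)}\Big\}^\rho .
\]
Let $p$ be the negative of the adjoint variable of \cite{BG}. The optimality system of \cite[Section 5.2]{BG} consists of \eqref{state} and
\begin{align}\label{adj}
\left\{\begin{array}{l}
-\partial_tp-\partial_ap+\delta p=R(a)p(t,0)+K_0\gamma e^{-rt}G^{\gamma-1},\qquad p(T,a)=p(t,1)=0,\smallskip\\
v=\psi\big(t,p(t,a)+p(t,0)\big),\qquad v_0=\psi\big(t,p(t,0)\big).
\end{array}\right.
\end{align}
Its discretization in \cite[Section 6]{BG} consists of the upwind system \eqref{stateN}, with $\omega_1=\omega_N=\frac12$, the other weights equal to $1$ and $G_0:=b$, together with\footnote{The displayed system in \cite{BG} lists the adjoint equation only for $i\geq1$, and lists an initial value also for $i=0$. We use the adjoint equation for $i=0$ as well, in agreement with the difference formula given there, and we let the boundary condition determine $G_0$.}
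\begin{align}\label{adjN}
\left\{\begin{array}{ll}
-p_i'+N(p_i-p_{i+1})+\delta_ip_i=R_ip_0+K_0\gamma e^{-rt}G_i^{\gamma-1},\quad p_i(T)=0, & 0\leq i\leq N-1,\smallskip\\
p_N=0,\qquad v_0=\psi(t,p_0),\qquad v_i=\psi(t,p_i+p_0), & 1\leq i\leq N.
\end{array}\right.
\end{align}
This is not the optimality system of $J_N$, so it needs a separate argument.

\begin{theorem}\label{thm:system}
Let $\gamma,\rho\in(0,1]$. Let $R\geq0$, $\delta\geq0$ and $G^0>0$ be continuous, with $R\not\equiv0$. For all large $N$, the system \eqref{stateN}, \eqref{adjN} has exactly one solution with $G_0,\dots,G_N$ positive. These solutions are uniformly bounded. As $N\to\infty$, their states, adjoints and controls converge in $L^q$, for every $q<\infty$, to a solution of \eqref{state}, \eqref{adj}. This solution is optimal.
\end{theorem}
\begin{proof}
Let $g=(g_0,\dots,g_N)$ be positive and continuous on $[0,T]$. Solve \eqref{adjN} with $g$ in place of $G$, insert the resulting controls in \eqref{stateN}, and call the new state $\Phi_Ng=(G_0,\dots,G_N)$. Define $\Phi$ likewise from \eqref{adj} and \eqref{state}, on functions with $\log g\in L^\infty(\Omega)$. The solutions we seek are the fixed points of these maps.

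\emph{Step 1. Contraction.} Both domains are complete for Thompson's metric $d(g,\tilde g)=\|\log g-\log\tilde g\|_\infty$. Let $d=d(g,\tilde g)$. The sources $g^{\gamma-1}$ and $\tilde g^{\gamma-1}$ agree up to a factor $e^{(1-\gamma)d}$. The adjoint is a positive linear function of the source, so the two adjoints agree up to the same factor. Next, $\psi(t,\cdot)$ is nondecreasing and $\psi(t,\lambda s)\leq\lambda^{\rho/(2-\rho)}\psi(t,s)$ for $\lambda\geq1$. Finally, the state is a nonnegative function plus a positive linear function of the controls. Hence $\Phi_N$ and $\Phi$ are contractions with constant
\[
\theta=\frac{(1-\gamma)\rho}{2-\rho}<1,
\]
once we know that their values are bounded away from zero.

\emph{Step 2. Uniform bounds.} Since $R\not\equiv0$, there is $\nu>0$ with $\int_0^1Re^{\nu a}da>1$. Put $\lambda=\nu+\max\delta$ and $\underline G=e^{\nu(a-1)-\lambda t}\min G^0$. This is a subsolution of \eqref{state}. For large $N$ it is also a subsolution of \eqref{stateN}, because $N(1-e^{-\nu h})\leq\nu$ and $h\sum\omega_iR_ie^{\nu a_i}\geq1$. So all values of $\Phi_N$ and $\Phi$ are at least $\underline G$.

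For $g=1$ the adjoint is bounded uniformly in $N$, by Gronwall's inequality in the maximum norm. By Lemma \ref{l:basic}(3), so is $\Phi_N1$. Thus $d(\Phi_N1,1)\leq L$ and $d(\Phi1,1)\leq L$ for some constant $L$. The maps have unique fixed points $G^N$ and $G$, and
\begin{align}\label{iter}
d(G^N,\Phi_N^k1)\leq\frac{L\theta^k}{1-\theta},\qquad d(G,\Phi^k1)\leq\frac{L\theta^k}{1-\theta},\qquad k\geq0 .
\end{align}
In particular, the fixed points and all iterates lie between two positive constants.

\emph{Step 3. Convergence of one iteration.} Let $g^N\to g$ in $L^1(\Omega)$, with all components between two positive constants. We claim that $\Phi_Ng^N\to\Phi g$ in $L^1(\Omega)$. Shifting the index by one does not affect the $L^1$ convergence of bounded step functions, so we ignore such shifts.

The solution of $-p_i'+N(p_i-p_{i+1})=H_i$, $p_i(T)=0$, $p_N=0$, is
\[
p_i(t)=\int_t^T\sum_{j=i}^{N-1}\pi_{j-i}\big(N(s-t)\big)H_j(s)\,ds,\qquad\pi_n(\lambda)=e^{-\lambda}\lambda^n/n! .
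\]
We have $\sum_n\pi_n=1$ and $\int_0^\infty\pi_n\,d\lambda=1$. Hence $\mathcal T_N\colon H\mapsto(p,p_0)$ is bounded from $L^1(\Omega)$ to $L^1(\Omega)\times L^1(0,T)$, uniformly in $N$. For continuous $H$, the law of large numbers shows that $\mathcal T_NH$ converges to the integral of $H$ along the forward characteristic, together with its trace at $a=0$. By density, the same holds for every $L^1$-convergent sequence of sources.

The adjoint in \eqref{adjN} equals $\sum_n(\mathcal T_N\mathcal R_N)^n\mathcal T_N\big(K_0\gamma e^{-rt}(g^N)^{\gamma-1}\big)$, where $\mathcal R_N(p,p_0)=(R_ip_0-\delta_ip_i)_i$. The $n$th term is at most $L_1^{n+1}/n!$ in the maximum norm, with $L_1$ independent of $N$, and each term converges in $L^1\times L^1$. So the adjoints and their boundary values converge boundedly in $L^1$, and hence so do the controls. Lemma \ref{l:basic}(2) proves the claim.

\emph{Step 4. Conclusion.} By induction, $\Phi_N^k1\to\Phi^k1$ in $L^1(\Omega)$ for each $k$. Then \eqref{iter} gives $G^N\to G$. Step 3 gives the convergence of the adjoints and controls, and boundedness extends it to every $L^q$ with $q<\infty$. Finally, $J$ is concave in $(v,v_0)$ and \eqref{adj} is its first-order condition, so the limit is optimal.
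\end{proof}

\section{Two examples with quadratic advertising costs}\label{s:examples}
The counterexamples of Section \ref{s:div} use weights and costs adapted to the revenue. We now keep \eqref{orig} and change only $\Pi$.

\begin{theorem}\label{thm:ex}
Consider \eqref{orig} with $\rho=1$, $K_0=1$, $T=\frac12$ and $R=\delta=0$.
\begin{enumerate}
\item Let $G^0=2$, $M=1$ and $\Pi(x)=x^\gamma$ with $\gamma\geq2$. For every scheme of order at least two and all $r,\beta>0$, the ratio $\liminf_NV_N/V$ tends to infinity as $\gamma\to\infty$.
\item Let $G^0=1$, $M=3$ and $\beta=1/r$. For all large $r$ there is a revenue with $\Pi'>0$, convex up to some point and concave beyond it, for which the upwind scheme has $\liminf V_N>V$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Every true state is at most $\frac52$, so $0<V\leq(\frac52)^\gamma$. Take $\kappa$, $P$ and $Z$ from Lemma \ref{l:under}, and use \eqref{cut} with $v=1-P$ and $X=2+t-Z$. For some $\eta>0$ we have $X>\frac52+\eta$ near $(t,z)=(\frac12,0)$. Since the extended $\Pi$ is nonnegative, Lemma \ref{l:osc} gives $\liminf V_N\geq\eta'(\frac52+\eta)^\gamma-\beta/2$. Here $\eta,\eta'>0$ do not depend on $\gamma$.

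\emph{Part 2.} Let $\varphi(y)=By^2(1-y)^2$ on $[0,1]$ and $\varphi=0$ elsewhere. Fix $B$ so large that $\int_0^\infty e^{-3s}\varphi(2s)\,ds>\frac12$. Define $U$ by $U''=-\varphi$ and $U=0$ on $(-\infty,0]$. Then $U\leq0$ and $U'$ is bounded. Put
\[
f=U-2U',\qquad\bar x=3-1/r,\qquad\Pi(x)=x+r^{-2}f\big(r(x-\bar x)\big).
\]
Since $\varphi'/\varphi$ decreases from $+\infty$ to $-\infty$ on $(0,1)$, the function $f''=2\varphi'-\varphi$ changes sign once, from plus to minus. Also $\Pi'>0$ for large $r$. So $\Pi$ has the required shape.

Let $J_{\rm lin}$ be the functional for the revenue $x\mapsto x$. Integrating along characteristics and completing the square, we get
\begin{align}\label{square}
J_{\rm lin}(v,v_0)=V_{\rm lin}-\frac1{2r}\int_0^Te^{-rt}\big(\|v-\bar v\|^2+(v_0-\bar v_0)^2\big)\,dt,
\end{align}
where $\bar v_0=1-e^{-r(T-t)}$ and $\bar v=\bar v_0+1-e^{-r\min\{T-t,1-a\}}$. For $a<t$, this control and its state satisfy
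\begin{align}\label{ref}
\bar v=2-2e^{-r(T-t)},\qquad\bar G=\bar x+2a+O(e^{-r(T-t)}).
\end{align}

We first bound $V$. For any admissible control put $y=r(G-\bar x)$, so that $|y|=O(r)$. If $a>t$, then $G\leq\frac52<\bar x$ and $f(y)=0$. Along a cohort born at time $s>0$,
\[
\frac{d}{dt}\big(e^{-rt}U(y)\big)=re^{-rt}\big((v-2)U'(y)-f(y)\big).
\]
Integrating, and using $U\leq0$ and \eqref{ref}, we find
\[
\int_s^Te^{-rt}f(y)\,dt\leq\|U'\|_\infty\int_s^Te^{-rt}|v-\bar v|\,dt+O(e^{-rT}).
\]
With \eqref{square}, this gives
\begin{align}\label{Vup}
V-V_{\rm lin}\leq\iint_{a<t}e^{-rt}\sup_{w\geq0}\Big(\frac{\|U'\|_\infty w}{r^2}-\frac{w^2}{2r}\Big)\,da\,dt+O(e^{-rT})=O(r^{-5}).
\end{align}

Next apply Lemma \ref{l:osc} with $\kappa=r$ and $Y=(A/r)\chi(t-a)e^{-ra}\cos z$, where $0<A<1$ and $\chi\in C_c^\infty(0,\frac14)$ takes values in $[0,1]$. Then $W=0$, so only the advertising to new consumers oscillates. Let $\chi$ increase to the indicator of $(0,\frac14)$. The region $t>\frac14$ contributes an amount exponentially small in $r$. Using \eqref{square}, \eqref{ref} and the substitution $s=ra$, we obtain
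\begin{align}\label{Vlow}
\liminf_NV_N-V_{\rm lin}\geq r^{-4}\big(F(A)-\tfrac14A^2+o(1)\big),\qquad F(A)=\av\int_0^\infty e^{-s}f(2s+Ae^{-s}\cos z)\,ds,
\end{align}
as $r\to\infty$. We have $F'(0)=0$, and integration by parts gives
\[
F(0)=U(0)=0,\qquad F''(0)=\frac12\int_0^\infty e^{-3s}f''(2s)\,ds=\int_0^\infty e^{-3s}\varphi(2s)\,ds>\frac12 .
\]
So $F(A)>A^2/4$ for a small $A$ independent of $r$. For large $r$, \eqref{Vup} and \eqref{Vlow} give $\liminf V_N>V$.
\end{proof}

\end{document}
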